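\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.8cm]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[thm]{Remark}

\newcommand{\E}{{\rm E}}
\newcommand{\Eo}{{\rm E}^{\circ}}
\newcommand{\Po}{P^{\circ}}
\newcommand{\Cov}{{\rm Cov}}
\newcommand{\calF}{{\cal F}}
\newcommand{\calK}{{\cal K}}
\newcommand{\bY}{{\bf Y}}
\newcommand{\bZ}{{\bf Z}}
\newcommand{\by}{{\bf y}}
\newcommand{\bz}{{\bf z}}
\newcommand{\bK}{{\bf K}}
\newcommand{\bO}{{\bf 0}}

\title{A necessary and sufficient condition for the optimal rate in the
Bahadur--Kiefer representation for GARCH sequences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine when the uniform Bahadur--Kiefer process of a stationary
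GARCH$(p,q)$ sequence has, on the whole of $(0,1)$, the same almost sure order
as under independence. For continuously distributed innovations $\varepsilon$
with $\E|\log|\varepsilon||<\infty$, this happens if and only if
$\E[L^4/((\log L)^2\log\log L)]<\infty$, where $L=16+\log^+|\varepsilon|$. In
that case we find the exact constant. The innovations need not have a density.
Under conditions of Cs\"org\H{o}--R\'ev\'esz type, the same exact law holds for
the general quantile process.
\end{abstract}

\noindent{\bf Keywords:} Bahadur--Kiefer process, GARCH sequences, logarithmic
moments, monotone random maps

\noindent{\bf Running title:} Kiefer's law for GARCH

\section{Introduction}

The GARCH sequences of Engle \cite{Engle} and Bollerslev \cite{Bollerslev} are
the standard model for returns whose large values come in clusters. They solve
\begin{equation}\label{garch}
X_k=\sigma_k\varepsilon_k,\qquad
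\sigma_k^2=\delta+\sum_{i=1}^p b_i\sigma_{k-i}^2+\sum_{j=1}^q a_jX_{k-j}^2 .
\end{equation}
Here $\delta>0$, $a_j,b_i\ge0$, and the $\varepsilon_k$ are independent copies
of a random variable $\varepsilon$ with distribution function $H$. We exclude
the i.i.d.\ case by requiring that some $a_j$ be positive. In vector form,
(\ref{garch}) is an affine recursion driven by i.i.d.\ random matrices. We
always suppose that $\E\log^+|\varepsilon|<\infty$ and that the top Lyapunov
exponent $\gamma$ of these matrices is negative. This is the stationarity
condition of Bougerol and Picard \cite{BP}, and $\{X_k\}$ will denote the
stationary solution, which is causal and ergodic.

Let $F$ be the distribution function of $X_1$, let $Q$ be its quantile function,
and let $f$ be its density, if there is one. If $H$ is continuous, then so is
$F$, and the variables $U_i=F(X_i)$ are uniform and almost surely distinct. For
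$y\in(0,1)$ put $E_n(y)=n^{-1}\sum_{i\le n}1_{\{U_i\le y\}}$,
$G_n(y)=U_{\lceil ny\rceil:n}$ and $Q_n(y)=X_{\lceil ny\rceil:n}$. The uniform
empirical, uniform quantile and general quantile processes are
$$
\alpha_n(y)=n^{1/2}(E_n(y)-y),\quad \gamma_n(y)=n^{1/2}(y-G_n(y)),\quad
q_n(y)=n^{1/2}(Q(y)-Q_n(y)),
$$
and $R_n=\alpha_n-\gamma_n$ is the {\it Bahadur--Kiefer process}. We write
$\|\cdot\|_J$ for the supremum norm on $J$, omit $J$ if $J=(0,1)$, and set
$$
\rho_n=n^{-1/4}(\log n)^{1/2}(\log\log n)^{1/4}.
$$

For independent observations, the work of Bahadur \cite{Bahadur}, Kiefer
\cite{Kiefer} and Deheuvels and Mason \cite{DM} led to the almost sure relations
\begin{equation}\label{iid}
\|R_n\|\sim n^{-1/4}(\log n)^{1/2}\|\alpha_n\|^{1/2},\qquad
\limsup_{n\to\infty}\|R_n\|/\rho_n=2^{-1/4}.
\end{equation}
Cs\"org\H{o} and R\'ev\'esz \cite{CR} gave conditions on $F$ under which
$\gamma_n$ may be replaced by $f(Q)q_n$.

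Under dependence, upper bounds of order $\rho_n$ are due to Babu and Singh
\cite{BS} for $\phi$-mixing sequences and to Kulik \cite{Kulik07} for linear
processes. For geometrically contracting nonlinear series with a smooth density,
Wu \cite[Theorem 4]{Wu05} proved the bound $n^{-1/4}(\log n)^{3/2}$ on compact
subintervals of $(0,1)$. Representations of a single quantile under more general
dependence are studied in \cite{Wendler,BK,ZCW}. Strong approximations of the
GARCH empirical process are given in \cite{BH,Hormann}. They need a H\"older
continuous $H$, and \cite[Theorem 9]{Hormann} uses logarithmic moments of order
greater than $10$.

The result closest to ours is that of Kulik \cite{Kulik06}. It states that
$\|f(Q)q_n-\alpha_n\|=O(\rho_n)$ almost surely for GARCH sequences, provided
that $\E\varepsilon^4<\infty$ and $H$ has a density $h$ with
$\sup|h'|<\infty$ and $\inf_{\mathbb R}h>0$. No probability density satisfies
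the last condition. What remains is the version for compact subintervals of
$(0,1)$ indicated in \cite[Remark 2.2]{Kulik06}, where the extension to the
whole interval is left aside.

We show that the whole interval has a threshold of its own. An innovation of
size $e^t$ is followed by a run of extreme observations whose length is of order
$t$. The rate $\rho_n$ survives exactly when all such runs up to time $n$ have
length $o(n^{1/2}\rho_n)$, and this amounts to slightly less than a fourth
moment of $\log^+|\varepsilon|$. Under that condition we prove analogues of both
relations in (\ref{iid}), for innovations which may be singular. We know of no
earlier necessary condition, or exact constant, for this model.

As in \cite{Wu05,Kulik06}, the empirical process is split into a martingale and
a compensator. Without smoothness, the compensator cannot be differentiated, and
closeness of two volatilities gives no rate for closeness of the corresponding
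indicators. We use monotonicity instead. The innovations are cut into i.i.d.\
cycles, which act on the volatility as increasing maps satisfying the splitting
condition of Dubins and Freedman \cite{DF} and Bhattacharya and Lee \cite{BL}.
The main step is a bound for the number of visits of one cycle to a short
interval, valid far into the tails. The exact constant then comes from Meyer's
time change theorem, and we pass from increments to $R_n$ along the lines of
\cite{DM}.

Below, $c$ and $C$ are positive constants which depend only on the model, unless
a subscript says otherwise, and may change from line to line. We use
$$
r_n=n^{1/2}\rho_n,\qquad u_n=r_n/n,\qquad \lambda_n=(n^{-1}\log\log n)^{1/2},
\qquad\mbox{so that}\quad r_n^2=n\lambda_n\log n .
$$

\section{Statement of results}

Put $L=16+\log^+|\varepsilon|$ and $\psi(t)=t^4/((\log t)^2\log\log t)$,
$t\ge16$. Note that $\psi(r_n)\sim16n$. Consider the conditions
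$$
{\rm (H)}\quad H\mbox{ is continuous and }\E\log^-|\varepsilon|<\infty,
\qquad\qquad {\rm (M)}\quad \E\psi(L)<\infty .
$$
Condition (H) holds, for example, if $H$ has a bounded density. Let
$$
\Gamma(y)=\sum_{k\in\mathbb Z}\Cov(1_{\{U_0\le y\}},1_{\{U_k\le y\}}).
$$

\begin{thm}\label{main}
Let $\{X_k\}$ be a stationary GARCH$(p,q)$ sequence satisfying {\rm (H)}.

{\rm (i)} Suppose that {\rm (M)} holds. Then the series $\Gamma$ converges
absolutely and $0<\sup\Gamma<\infty$. For every interval $J\subset(0,1)$ of
positive length, including $J=(0,1)$, almost surely
\begin{gather}
\|R_n\|_J=n^{-1/4}(\log n)^{1/2}\|\alpha_n\|_J^{1/2}+o(\rho_n),\label{law1}\\
\limsup_{n\to\infty}\|R_n\|_J/\rho_n=\Big(2\sup_{y\in J}\Gamma(y)\Big)^{1/4}.
\label{law2}
\end{gather}

{\rm (ii)} If {\rm (M)} fails, then $\limsup_n\|R_n\|/\rho_n=\infty$ almost
surely. If moreover $\E L^s=\infty$ for some $s\in(1,4)$, then
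$\limsup_n n^{1/2-1/s}\|R_n\|=\infty$ almost surely.
\end{thm}

For the general quantile process we use conditions of the type introduced in
\cite{CR}.
\begin{itemize}
\item[(K1)] The density $f$ is positive and continuously differentiable on
$\{0<F<1\}$, and
$$\kappa_0:=\sup_{0<y<1}y(1-y)|f'(Q(y))|/f^2(Q(y))<\infty .$$
\item[(K2)] $f(Q(y))\le Cf(Q(v))$ whenever $0<y\le v\le\frac12$ or
$\frac12\le v\le y<1$.
\end{itemize}

\begin{thm}\label{general}
Assume {\rm (H)}, {\rm (K1)} and {\rm (K2)}. Then {\rm (M)} holds, and
$\|f(Q)q_n-\gamma_n\|=O(n^{-1/2+\theta})$ almost surely for every $\theta>0$.
Consequently, {\rm (\ref{law1})} and {\rm (\ref{law2})} remain true with
$\alpha_n-f(Q)q_n$ in place of $R_n$. In particular, almost surely,
$$
\limsup_{n\to\infty}
\frac{\sup_{0<y<1}|f(Q(y))q_n(y)-\alpha_n(y)|}
{n^{-1/4}(\log n)^{1/2}(\log\log n)^{1/4}}
=\Big(2\sup_{0<y<1}\Gamma(y)\Big)^{1/4}.
$$
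\end{thm}

\begin{cor}\label{examples}
Suppose that $P(\sigma_0>x)\asymp x^{-\kappa}$ as $x\to\infty$, where
$\kappa>0$. Suppose also that $H$ has a positive, continuously differentiable
density $h$ with $h(x)+(1+|x|)|h'(x)|\le C(1+|x|)^{-1-s}$ for some $s>\kappa$.
Then the assumptions of Theorem \ref{general} hold.
\end{cor}

\begin{remark}
For normal and Student innovations it is known that
$P(\sigma_0>x)\sim cx^{-\kappa}$ for some $\kappa>0$; see \cite{MS} for
GARCH$(1,1)$ and \cite{BDM} for general orders. Since
$\sigma_l\ge a_l^{1/2}|\varepsilon_0|\sigma_0$, Fatou's lemma then gives
$\E|\varepsilon|^\kappa<\infty$, so in the Student case $\kappa$ is smaller than
the number of degrees of freedom. Hence Corollary \ref{examples} covers these
models, including the integrated ones.
\end{remark}

\begin{remark}
Assume (M), let $h$ be positive with a bounded derivative, and let
$J\subset(0,1)$ be compact. Then $f$ is positive and Lipschitz. Taylor's formula
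and Lemma \ref{lil} below give
$\|f(Q)q_n-\gamma_n\|_J=O(n^{-1/2}\log\log n)$ almost surely. Thus Theorem
\ref{main} contains the compact interval version of \cite{Kulik06}, with (M) in
place of $\E\varepsilon^4<\infty$ and with the exact constant. We claim
necessity of (M) only for $J=(0,1)$. Both cases of Theorem \ref{main} occur,
since every $H$ with $\E\log^+|\varepsilon|<\infty$ drives a stationary ARCH$(1)$
sequence if $a_1$ is small.
\end{remark}

\section{Proofs of the theorems}

Condition (H) is in force throughout, and (M) is assumed in Sections
\ref{s.cycles}--\ref{s.conclusion}. The letter $I$ denotes an interval
$(u,v]\subset[0,1]$, and $|I|$ is its length. Put
$p(s,I)=P(F(s\varepsilon)\in I)$, $p_i(I)=p(\sigma_i,I)$ and
$$
\Delta_n(I)=\sum_{i=1}^n(1_{\{U_i\in I\}}-|I|),\qquad
\tilde\Delta_n(I)=\sum_{i=1}^n(p_i(I)-|I|).
$$
Let $\calF_i$ be the history up to time $i$. Then
$p_i(I)=P(U_i\in I\,|\,\calF_{i-1})$, so $\Delta_n(I)-\tilde\Delta_n(I)$ is a
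martingale.

We use Freedman's inequality \cite{Freedman} in the following form. If $M$ is a
martingale with $M_0=0$, differences bounded in modulus by $\ell$, and
predictable variation $\langle M\rangle$, then
\begin{equation}\label{freedman}
P\Big(\max_{k\le n}|M_k|\ge x,\ \langle M\rangle_n\le V\Big)
\le2(1+x\ell/V)^{-x/(2\ell)} .
\end{equation}
It follows from the usual Bennett form, because
$(1+t)\log(1+t)-t\ge\frac t2\log(1+t)$ for $t\ge0$.

\subsection{Cycles}\label{s.cycles}

By scaling we take $\delta=1$, so that $\sigma_k\ge1$. Put $g_j(x)=b_j+a_jx^2$,
with missing coefficients equal to zero, and $g=\sum_jg_j$. Call $j$ an
{\it active lag} if $a_j+b_j>0$, and let $d$ be the largest one. The model is
{\it aperiodic} if the active lags have greatest common divisor one.

Define $\bY_k\in[0,\infty)^d$ by
$Y_k(l)=\sum_{j=l}^dg_j(\varepsilon_{k+l-j})\sigma^2_{k+l-j}$, and let
coordinates with index above $d$ be zero. Then
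\begin{equation}\label{rec}
\sigma_k^2=1+Y_{k-1}(1),\qquad \bY_k=\Psi_{\varepsilon_k}(\bY_{k-1}),\qquad
\Psi_x(\by)(l)=g_l(x)(1+y(1))+y(l+1).
\end{equation}
The map $\Psi_x(\by)$ is affine in $\by$ and coordinatewise nondecreasing in
$\by$ and $|x|$. We shall also run (\ref{rec}) from other initial states.

Write $\Psi_{\varepsilon_k}\circ\dots\circ\Psi_{\varepsilon_1}(\by)
=\Pi_k\by+{\bf b}_k$, and let $|\cdot|_1$ be the $\ell^1$ norm or its operator
norm. For $\by\ge\bO$, the numbers $w_k=(\Pi_{k-1}\by)(1)$ satisfy
$w_k=\sum_jg_j(\varepsilon_{k-j})w_{k-j}$ for $k>d$. This is (\ref{garch}) with
$\delta=0$, whose solutions decay exponentially because $\gamma<0$. Since
$(\Pi_k\by)(l)\le w_{k+l}$, the matrices $\Pi_k$ tend to zero exponentially
fast, almost surely. Hence the chain $\{\bY_k\}$ has only one invariant law, and
the subadditive ergodic theorem gives $\E\log|\Pi_N|_1<0$ for all large $N$. Fix
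such an $N>d$. In the aperiodic case take it so large that every integer
$\ge N-d$ is a sum of active lags.

Let $W_k=\log(1+|\bY_k|_1)$. From
$|\bY_k|_1=g(\varepsilon_k)(1+Y_{k-1}(1))+\sum_{l\ge2}Y_{k-1}(l)$ we get
\begin{equation}\label{step}
-C-2\log^-|\varepsilon_k|\le W_k-W_{k-1}\le C+2\log^+|\varepsilon_k|,\qquad
X_k^2\le Ce^{W_k}.
\end{equation}
For $K\ge1$ put $\calK=[0,K]^d$ and $\bK=(K,\dots,K)$. If $\bY_0\notin\calK$,
then
\begin{equation}\label{drift}
W_N\le W_0+\zeta,\qquad \zeta=\log\big(|\Pi_N|_1+(1+|{\bf b}_N|_1)/K\big).
\end{equation}
Here $-\log K\le\zeta\le C+2\sum_{i\le N}\log^+|\varepsilon_i|$. By monotone
convergence, $\E\zeta<0$ if $K$ is large.

We have $P(g(\varepsilon)<1)>0$, since otherwise $|\Pi_k\by|_1\ge|\by|_1$ for
$\by\ge\bO$. As $H$ is continuous, there are $0<t_1<t_2<t_3$ such that
$g(t_3)<1$, $P(|\varepsilon|\le t_1)>0$ and $P(t_2\le|\varepsilon|\le t_3)>0$.
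For $0<t\le t_3$, the iterates of $\Psi_t$ converge to the fixed point $\by_t$
with coordinates $\sum_{j\ge l}g_j(t)/(1-g(t))$. Each coordinate is strictly
increasing in $t$. Choose $\bz$ strictly between $\by_{t_1}$ and $\by_{t_2}$.
Then fix $K>|\by_{t_3}|_1$ with $\E\zeta<0$, and finally $N_1\ge16$ such that
\begin{equation}\label{split}
\Psi_{t_1}^{N_1}(\bK)\le\bz\le\Psi_{t_2}^{N_1}(\bO),\qquad
\Psi_{t_3}^{N_1}(\bK)\in\calK .
\end{equation}

Call $N_1,N_1+N,N_1+2N,\dots$ the {\it inspection times}. Let $\tau$ be the first
inspection time $j$ with $\Pi_j\bK+{\bf b}_j\in\calK$, and put
$\Phi(\by)=\Pi_\tau\by+{\bf b}_\tau$. The stopping time $\tau$ depends only on
the innovations, not on the initial state, and $\Phi$ is a nondecreasing map of
$\calK$ into itself. Repeating the construction with
$\varepsilon_{\tau+1},\varepsilon_{\tau+2},\dots$, we cut the innovations into
i.i.d.\ {\it cycles}, with lengths $\tau_k$ and maps $\Phi_k$.

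\begin{lem}\label{cycles}
{\rm (i)} For every $A>0$ we have $P(\tau>t)\le C_A(P(L>c_At)+t^{-A})$, $t\ge1$.

{\rm (ii)} There is $\omega<1$ such that, for every nondecreasing Borel function
$\phi:\calK\to[0,1]$,
$$
\E\big[\phi(\Phi_m\circ\dots\circ\Phi_1(\bK))
-\phi(\Phi_m\circ\dots\circ\Phi_1(\bO))\big]\le\omega^m .
$$
\end{lem}

\begin{proof}
(i) Start the chain at $\bK$. Let $\zeta_0=W_{N_1}$, and let
$\zeta_1,\zeta_2,\dots$ be the copies of $\zeta$ formed from the subsequent
groups of $N$ innovations. Since $W\ge0$, (\ref{drift}) gives
$\tau\le N_1+N\nu$, where $\nu=\min\{k:\zeta_0+\dots+\zeta_k<0\}$. By Wald's
identity, $\E\nu<\infty$. For $0<\theta<|\E\zeta|/2$,
$$
P(\nu>k)\le P(\zeta_0>\theta k)+\E\nu\,P(\zeta>\theta k)
+P\Big(\sum_{j=1}^k\min(\zeta_j,\theta k)\ge-\theta k\Big).
$$
The first two terms are at most $CP(L>c\theta k)$. Since $\E\zeta^2<\infty$,
(\ref{freedman}) bounds the third by $2(1+c\theta k)^{-c/\theta}$ for large $k$.
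Now take $\theta$ small.

(ii) This is the splitting argument of \cite{DF,BL}. By (\ref{split}), if
$|\varepsilon_i|\le t_1$ for all $i\le N_1$, then $\tau=N_1$ and
$\Phi(\bK)\le\bz$. If $t_2\le|\varepsilon_i|\le t_3$ for all $i\le N_1$, then
$\tau=N_1$ and $\Phi(\bO)\ge\bz$. Let $1-\omega>0$ be the smaller of the
probabilities of these disjoint events. The difference
$\phi(\Phi(\bK))-\phi(\Phi(\bO))$ is at most $\phi(\bz)-\phi(\bO)$ on the first
and at most $\phi(\bK)-\phi(\bz)$ on the second. So the nondecreasing function
$\by\mapsto\E\phi(\Phi(\by))$ has oscillation at most
$\omega(\phi(\bK)-\phi(\bO))$. It remains to iterate.
\end{proof}

By (i) and (M), $\E\psi(\tau)<\infty$. In particular $\E\tau^{7/2}<\infty$. Since
$\psi(r_n)\asymp n$, we also have, for every $\theta>0$,
\begin{equation}\label{tau}
\max_{k\le n+1}\tau_k=o(r_n)\ \mbox{ a.s.},\qquad
\E\tau1_{\{\tau>\theta r_n\}}=o(u_n),\qquad \sum_j\delta_{2^j}<\infty,
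\end{equation}
where $\delta_n=n\E\min\{(\tau/r_n)^2,(\tau/r_n)^5\}$. For the last relation,
sum under the expectation. Along $n=2^j$ the terms $n/r_n^2$ grow geometrically
and the terms $n/r_n^5$ decay geometrically, so the sum is at most $C\psi(\tau)$.

The increasing limit of $\Phi_1\circ\dots\circ\Phi_m(\bO)$ has a law on $\calK$
which is invariant under $\Phi$. Let $\Po$ be the probability under which
$\bY_0$ has this law and is independent of $\varepsilon_1,\varepsilon_2,\dots$.
Under $\Po$, the states $\bZ_k=\bY_{\tau_1+\dots+\tau_k}=\Phi_k(\bZ_{k-1})$ form
a stationary chain in $\calK$. Put $\mu=\E\tau$. As $\bY_\tau$ and $\bY_0$ have
the same law, the measure $\Eo\sum_{i<\tau}1_{\{\bY_i\in\cdot\}}$ is invariant
for (\ref{rec}). By uniqueness of the invariant law and the Markov property, we
obtain Kac's formula
\begin{equation}\label{kac}
\mu\,\E\,\Theta(\bY_0,\varepsilon_1,\varepsilon_2,\dots)
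=\Eo\sum_{i=0}^{\tau-1}\Theta(\bY_i,\varepsilon_{i+1},\varepsilon_{i+2},\dots)
\qquad\mbox{for measurable }\Theta\ge0 .
\end{equation}

\subsection{Variance bound}\label{s.variance}

In this subsection and the next one, the model is aperiodic. Put
$D_k=C+2\sum_{i=k+1}^{k+2N}|\log|\varepsilon_i||$ with a large $C$. This variable
is integrable and independent of $\calF_k$. We claim that
\begin{equation}\label{compare}
|W_j-W_k|\le D_k,\qquad|\log\sigma_j^2-W_k|\le D_k\qquad(N\le j-k<2N).
\end{equation}
In view of (\ref{step}) and $\sigma_j^2\le e^{W_{j-1}}$, only the lower bound for
$\sigma_j^2$ needs proof. For some $l\le d$ we have
$\sigma_{k+l}^2\ge1+Y_k(l)\ge e^{W_k}/d$. Go from $k+l$ to $j$ by active lags,
and use $\sigma^2_{i+m}\ge c\min(1,\varepsilon_i^2)\sigma_i^2$ for each active
lag $m$.

\begin{lem}\label{green}
If $\bY_0\in\calK$, then for all $i\ge0$ and $t\in\mathbb R$,
$$
\E\big(\#\{j\in(i,\tau]:\ W_j\in[t,t+1]\mbox{ or }\log\sigma_j^2\in[t,t+1]\}
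\,\big|\,\calF_i\big)\le C .
$$
\end{lem}

\begin{proof}
By (\ref{rec}),
$Y_j(l)=Y_0(j+l)+\sum_{m=1}^jg_{j+l-m}(\varepsilon_m)\sigma_m^2$. By induction,
moving $\bY_0$ from $\bO$ to $\bK$ multiplies each $\sigma_j^2$ by at most $1+K$.
So $\log\sigma_j^2$ and $W_j$ vary by at most a constant as $\bY_0$ ranges over
$\calK$, and we may take $\bY_0=\bK$.

First count the inspection times $k\in[i,\tau)$ with $W_k\in[t,t+1]$. Applying
(\ref{drift}) after the first of them, we see that their conditional expected
number is at most $1+\sum_mP(\zeta_1+\dots+\zeta_m\ge-1)$. This is finite by the
Hsu--Robbins theorem.

Apart from at most $N_1+2N$ values, each $j\in(i,\tau]$ has an inspection time
$k\in[i,\tau)$ with $N\le j-k<2N$. If $j$ is counted in the lemma, then
$|W_k-t|\le D_k+1$ by (\ref{compare}). Since $D_k$ is independent of $\calF_k$
and distributed as $D_0$, the expectation in the lemma is at most
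$$
C+N\int\sum_kP(k<\tau,\,|W_k-t|\le x+1\,|\,\calF_i)\,P(D_0\in dx)
\le C+C\E(D_0+1),
$$
where the sum runs over inspection times $k\ge i$.
\end{proof}

Let $\xi_k(I)$ and $\eta_k(I)$ be the sums of $1_{\{U_i\in I\}}$ and of $p_i(I)$,
respectively, over the $k$th cycle. Both are at most $\tau_k$. By (\ref{kac}),
both have mean $\mu|I|$ under $\Po$. Let $\Sigma$ be the support of the
stationary law of $\sigma_0$, and define, with $\sup\emptyset=0$,
$$
B(I)=\sum_{m\ge0}\sup\{p(s,I):\ s\in\Sigma,\ e^m\le s\le e^{m+1}\}.
$$
By (\ref{kac}), $\sigma_j\in\Sigma$ almost surely under $\Po$ as well. Lemma
\ref{green} therefore gives
\begin{equation}\label{rest}
\Eo\Big(\sum_{i<j\le\tau}1_{\{U_j\in I\}}\,\Big|\,\calF_i\Big)
=\Eo\Big(\sum_{i<j\le\tau}p_j(I)\,\Big|\,\calF_i\Big)\le CB(I).
\end{equation}
For nonnegative numbers,
$(\sum z_j)^m\le m!\sum_{j_1\le\dots\le j_m}z_{j_1}\cdots z_{j_m}$. Conditioning
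successively and using (\ref{rest}), we get for every integer $m\ge1$
\begin{equation}\label{moments}
\Eo\xi_1(I)^m\le m!\,(1+CB(I))^{m-1}\mu|I|,\qquad
\Eo\eta_1(I)^m\le m!\,(CB(I))^{m-1}\mu|I| .
\end{equation}
Thus $B(I)$ controls the size of a cluster of visits to $I$.

\begin{prop}\label{cluster}
Let $w>0$ and $I\subset[w,1-w]$.

{\rm (i)} $B(I)\le C+C|I|w^{-3/2}$.

{\rm (ii)} $B(I)\le C+Cr_n|I|/w$, if $n\ge C$ and $w\ge u_n/4$.

{\rm (iii)} For fixed $w$, $B(I)\to0$ uniformly as $|I|\to0$. This part does not
need aperiodicity.
\end{prop}

\begin{proof}
Let $F^{-1}(I)$ be the preimage of $I$, which is an interval. For (i) and (ii),
split it at zero. By symmetry it suffices to treat the positive part. If this
part is nonempty, then $P(\varepsilon>0)>0$. Let $x_1\le x_2$ be its endpoints,
and put $\Lambda=\log^+x_2-\log^+x_1$. Its contribution to $B(I)$ is at most
\begin{equation}\label{Blambda}
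\E\,\#\{m\ge0:\ x_1e^{-m-1}\le\varepsilon\le x_2e^{-m}\}
\le2+\Lambda+\E\log^-|\varepsilon| .
\end{equation}
We have to bound $\Lambda$, and may assume that $x_2>1$.

Let $\pi(t)=\Po(\max_{0\le j<\tau}W_j>t)$, and take $t\ge t_0:=\log(1+dK)$. A
cycle which exceeds the level $t$ must cross it downwards, since $W_\tau\le t_0$.
By (\ref{kac}) and (\ref{step}),
$$
\pi(t)\le\mu P(W_0>t\ge W_1)\le\mu\sum_{m\ge0}P(t+m<W_0\le t+m+1)\,P(D_0>m).
$$
On the other hand, (\ref{kac}) and Lemma \ref{green}, applied at the first
passage above $t$, give $P(t+m<W_0\le t+m+1)\le C\pi(t)$. As $\E D_0<\infty$,
there is $m_0$, independent of $t$, such that the terms with $m\ge m_0$
contribute at most $\pi(t)/2$. Hence $P(t<W_0\le t+m_0)\ge c\pi(t)$.

By (\ref{compare}), $|\log X_N^2-W_0|\le2D_0$. For large $C$, the event
$\{\varepsilon_N>0,\,D_0\le C\}$ has positive probability, and it is independent
of $W_0$. So there is a constant $m_1$ such that
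\begin{equation}\label{density}
P(X_0>0,\ |\log X_0^2-t|\le m_1)\ge c\pi(t),\qquad t\ge t_0 .
\end{equation}

Put $t^*=2\log x_2-C$, with $C$ so large that $X_0\ge x_2$ implies $W_0>t^*$; see
(\ref{step}). The interval $[2\log^+x_1,2\log x_2]$ contains at least
$c\Lambda-C$ disjoint intervals $[t-m_1,t+m_1]$ with $t_0\le t\le t^*$. Since
$\pi$ is nonincreasing, (\ref{density}) yields
\begin{equation}\label{Lambda}
|I|\ge(c\Lambda-C)\pi(t^*).
\end{equation}
Finally, by (\ref{kac}),
$$
w\le P(X_0\ge x_2)\le P(W_0>t^*)\le\Eo\,\tau1_{\{\max_{j<\tau}W_j>t^*\}} .
$$
The right side is at most $C\pi(t^*)^{2/3}$ by H\"older's inequality, and at most
$r_n\pi(t^*)+o(u_n)$ by (\ref{tau}). So $\pi(t^*)\ge cw^{3/2}$, and in case (ii)
also $\pi(t^*)\ge w/(2r_n)$. Together with (\ref{Blambda}) and (\ref{Lambda}),
this proves (i) and (ii).

(iii) The sets $F^{-1}(I)$ lie in a fixed interval $[-x_w,x_w]$. Thus the $m$th
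term of $B(I)$ is at most $P(|\varepsilon|\le x_we^{-m})$, which is summable by
(H). It suffices to show that each term tends to zero uniformly. If not, there
are $I_k$ with $|I_k|\to0$ and $s_k\to s\in\Sigma$ with $\inf_kp(s_k,I_k)>0$. We
may assume that the endpoints of $F^{-1}(I_k)$ converge to $x\le x'$. By
continuity of $F$ and $H$, we have $F(x)=F(x')$ and $H(x'/s)>H(x/s)$. The latter
inequality persists in a neighbourhood of $s$. As $s\in\Sigma$, this gives
$F(x')-F(x)=\E[H(x'/\sigma_0)-H(x/\sigma_0)]>0$, a contradiction.
\end{proof}

\subsection{Exponential inequality}

\begin{lem}\label{expo}
Let $\chi_k=\xi_k(I)$ for all $k$, or $\chi_k=\eta_k(I)$ for all $k$. Suppose that
$\ell\ge1$ and
$$
x\ge\log^4n+4n\Eo(\chi_1-\ell)_+,\qquad
V\ge\log^4n+n\Eo\chi_1^2+n|I|\min(1,B(I))^{1/2}.
$$
Then
$$
\Po\Big(\max_{\nu\le n}\Big|\sum_{k=1}^\nu(\chi_k-\mu|I|)\Big|>x,\
\max_{k\le n}\chi_k\le\ell\Big)\le C(1+x\ell/V)^{-cx/\ell}+Cn^{-10}.
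$$
\end{lem}

\begin{proof}
We may assume that $n$ is large. Let ${\cal V}$ be the class of nonnegative
functions on $\calK$ which are differences of two nondecreasing Borel functions
with values in $[0,2\E\tau^2]$. For $\phi\in{\cal V}$ let
$\bar\phi=\Eo\phi(\bZ_0)$, let $\phi^*$ be the essential supremum of
$\phi(\bZ_0)$, and put $v=\bar\phi\,(\phi^*)^{1/2}$. We first show that, for
$x\ge\frac14\log^4n$,
\begin{equation}\label{bern}
\Po\Big(\max_{\nu\le n}\Big|\sum_{k=0}^{\nu-1}(\phi(\bZ_k)-\bar\phi)\Big|>x\Big)
\le4e^{-cx^2/(nv)}+Cn^{-10}.
\end{equation}

By Lemma \ref{cycles}(ii),
$|\Eo(\phi(\bZ_k)\,|\,\bZ_0)-\bar\phi|\le\min(\phi^*,C\omega^k)$. As $\phi\ge0$,
it follows that $|\Cov(\phi(\bZ_0),\phi(\bZ_k))|\le Cv\omega^{k/2}$. Let
$m=\lceil\log^2n\rceil$ and $\bZ_k'=\Phi_k\circ\dots\circ\Phi_{k-m+1}(\bO)$ for
$k\ge m$. The same lemma gives $\Eo|\phi(\bZ_k)-\phi(\bZ'_k)|\le C\omega^m$.
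Hence, outside an event of probability $Cn\omega^m$, replacing $\bZ_k$ by
$\bZ_k'$ changes all the centred sums by at most one.

Group the indices $k\ge m$ into consecutive blocks of length $m$. The first $m$
terms and an incomplete last block contribute $O(m)=o(x)$. The sums of
$\phi(\bZ'_k)$ over the odd blocks are independent, and so are those over the
even blocks. They are bounded by $Cm$, and their variances add up to at most
$Cnv+1$. Now (\ref{freedman}) gives the bound $4\exp(-cx^2/(nv+mx))$, which
implies (\ref{bern}).

Next put $\chi_k'=\min(\chi_k,\ell)$, and let $\phi_1(\by)$ and $\phi_2(\by)$ be
the first two moments of $\chi'_1$ when $\bY_0=\by$. We claim that
$\phi_1,\phi_2\in{\cal V}$. For fixed $\varepsilon$, the function
$s\mapsto1_{\{F(s\varepsilon)\in I\}}$ is the indicator of an interval, hence a
difference of two nondecreasing $[0,1]$-valued functions. After integration, the
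same is true of $p(\cdot,I)$. For fixed innovations, each $\sigma_i$ is
nondecreasing in $\by$, while $\tau$ does not depend on $\by$. So
$\chi_1=\chi^+-\chi^-$, where $\chi^\pm\in[0,\tau]$ are nondecreasing in $\by$.
With $\chi^0=\min(\chi^+,\chi^-+\ell)$ we have
$$
\chi_1'=\chi^0-\chi^-,\qquad
(\chi_1')^2=\big((\chi^0)^2+(\chi^-)^2\big)-2\chi^0\chi^- ,
$$
and the claim follows.

On the event $\max_{k\le n}\chi_k\le\ell$,
$$
\chi_k-\mu|I|=\big(\chi_k'-\phi_1(\bZ_{k-1})\big)
+\big(\phi_1(\bZ_{k-1})-\bar\phi_1\big)-\Eo(\chi_1-\ell)_+ .
$$
The third terms add up to at most $x/4$ in modulus. To the second terms apply
(\ref{bern}) at level $x/4$. By (\ref{rest}), $\phi_1^*\le C\min(1,B(I))$, so
$nv\le CV$. Note also that $e^{-cx^2/V}\le(1+x\ell/V)^{-cx/\ell}$.

The first terms are martingale differences bounded by $\ell$, with predictable
variation at most $\sum_{k<n}\phi_2(\bZ_k)$. By (\ref{bern}) at level $V$, this
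sum exceeds $2V$ with probability at most $4e^{-cV}+Cn^{-10}\le Cn^{-10}$. An
application of (\ref{freedman}) at level $x/2$ ends the proof.
\end{proof}

\subsection{Almost sure behavior of increments}

We return to the stationary sequence and drop the assumption of aperiodicity.

\begin{prop}\label{incr}
The following statements hold almost surely.
\begin{itemize}
\item[\rm (a)]
$\lim_{a\to0}\limsup_n\sup_{|I|\le a}|\Delta_n(I)|/(n\lambda_n)=0$.
\item[\rm (b)] For every $a>0$ and all large $n$, we have
$|\Delta_n(I)|\le C\sqrt a\,r_n$ whenever $|I|\le a\lambda_n$ and
$I\subset[n^{-3/10},1-n^{-3/10}]$.
\item[\rm (c)] For all $a,w>0$, we have $\tilde\Delta_n(I)=o(r_n)$ uniformly over
$I\subset[w,1-w]$ with $|I|\le a\lambda_n$.
\item[\rm (d)] Uniformly in $1\le s\le n^{1/2}$ and in $I$,
\begin{align}
\Delta_n(I)&=o(s^{2/5}r_n)&&\mbox{if }I\subset[0,2su_n],\label{d1}\\
\Delta_n(I)&=o(r_n)&&\mbox{if }I\subset[su_n/2,2su_n]\mbox{ and }
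|I|\le s^{2/5}u_n.\label{d2}
\end{align}
The same holds for the mirror images of these intervals near $1$.
\item[\rm (e)] If $L$ has all moments, then
$\sup_I|\Delta_n(I)|/(1+n|I|)^{1/2}=o(n^\theta)$ for every $\theta>0$.
\end{itemize}
\end{prop}

\begin{proof}
We prove the statements with $\max_{m\le n}|\Delta_m(I)|$ in place of
$|\Delta_n(I)|$, and likewise for $\tilde\Delta$. This allows three reductions.

First, we may assume aperiodicity. Indeed, let $l_0$ be the greatest common
divisor of the active lags. Each of the $l_0$ sequences $\{X_{l_0k+j}\}_k$ is an
aperiodic stationary GARCH sequence with the same $H$ and $F$, and it inherits
the exponential decay of the homogeneous recursion. We add the $l_0$ bounds.

Second, we may work under $\Po$. Shifting the sequence by $i$ steps changes
$\Delta_m$ and $\tilde\Delta_m$ by at most $2i$. So if the statements hold
$\Po$-almost surely, they do so for all shifts, and (\ref{kac}) transfers them
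to $P$.

Third, it suffices to let $n$ run over the powers of two, after enlarging the
classes of intervals by constant factors. We do so for the rest of the proof.

By the law of the iterated logarithm for $\tau_1+\dots+\tau_\nu$, almost surely
for large $n$ and all $I$,
\begin{equation}\label{time}
\max_{m\le n}|\Delta_m(I)|\le\max_{\nu\le n}
\Big|\sum_{k\le\nu}(\xi_k(I)-\mu|I|)\Big|+C|I|n\lambda_n+\max_{k\le n+1}\tau_k .
\end{equation}
The same holds for $\tilde\Delta$ and $\eta$. The last two terms are negligible
in each of (a)--(e). For the last one use (\ref{tau}), or Lemma \ref{cycles}(i)
in case (e). For the middle one in (\ref{d1}), note that
$|I|n\lambda_n\le Csr_n\lambda_n$ and $s^{3/5}\lambda_n\to0$.

It remains to bound the cycle sums, by Lemma \ref{expo} and the Borel--Cantelli
lemma. Since $\xi_k$ and $\eta_k$ are monotone in $I$, restricting the endpoints
of $I$ to a grid of mesh $t$ costs at most $2\mu nt$.

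(a) Let $I$ be a dyadic interval of length $2^{-j}\ge n^{-1/2}$. Then
$\Eo\xi_1^2\le(\Eo\xi_1\,\E\tau^3)^{1/2}\le C2^{-j/2}$. Take
$$
\ell=r_n,\qquad x=2^{-j/8}n\lambda_n,\qquad V=Cn2^{-j/2}.
$$
By (\ref{tau}) this choice is admissible, and eventually
$\max_{k\le n}\tau_k\le\ell$. Also $x\ell\le V$ for large $n$. So Lemma
\ref{expo} gives the bound $C\exp(-c2^{j/4}\log\log n)+Cn^{-10}$. Its sum over
the $2^j$ intervals and over $j\ge j_0$ is $O(\log^{-2}n)$ if $j_0$ is large,
and this is summable along powers of two.

An interval of length at most $2^{-j_1}$, $j_1\ge j_0$, is a union of at most two
dyadic intervals of each such level $j\ge j_1$, together with two pieces of
intervals of the finest level. Its cycle sum is therefore eventually at most
$C2^{-j_1/8}n\lambda_n+Cn^{1/2}$. This proves (a).

(b), (c) Use the grid of mesh $1/n$, which gives at most $n^2$ intervals, and
take $\ell=n^{1/5}$. For large $n$, Proposition \ref{cluster}(i) gives
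$B(I)\le C$ for all intervals concerned. By (\ref{moments}),
$n\Po(\chi_1>\ell)+n\Eo(\chi_1-\ell)_+\le Cn^{-10}$. In case (b) we may take
$V=Can\lambda_n$. For $x=A\sqrt a\,r_n$ we have $x\ell/V\to0$, and the bound is
$Cn^{-cA^2}+Cn^{-10}$. This suffices if $A$ is a large constant. In case (c),
Proposition \ref{cluster}(iii) and the second inequality in (\ref{moments}) allow
$V=\theta n\lambda_n$ for any $\theta>0$. Take $x=A\sqrt\theta\,r_n$ and let
$\theta\to0$.

(d) Fix $\theta\in(0,1/4)$, use the grid of mesh $\theta u_n$, and round $s$ down
to a power of two. Since $u_n\le u_m\le2u_n$ for $n/2<m\le n$, it is enough to
treat two families of $O(s^2/\theta^2)$ grid intervals, with the following
thresholds:
\begin{align*}
&I\subset[0,9su_n], && x=\theta s^{2/5}r_n;\\
&I\subset[su_n/4,9su_n],\quad|I|\le4s^{2/5}u_n, && x=\theta r_n .
\end{align*}
As $\xi_1$ is an integer, $V=\log^4n+2n\Eo\xi_1^2$ is admissible. Apply
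H\"older's inequality to $\xi_1^2\le\xi_1^{3/4}\tau^{5/4}$ on $\{\tau\le r_n\}$,
and use $\xi_1\le\tau$ on the complement. Since
$r_n^2\delta_n\ge nr_n^{-3}\ge\log^4n$ for large $n$, we get
$$
V\le Cr_n^2\big((|I|/u_n)^{3/4}\delta_n^{1/4}+\delta_n\big).
$$
Recall that $\delta_n\to0$. For the first family, this gives
$V/x^2\le C_\theta s^{-1/20}\delta_n^{1/4}$. For the second, it gives
$V/x^2\le C_\theta s^{3/10}\delta_n^{1/4}$. For the second family we also have
$B(I)\le C+Cr_ns^{-3/5}$, by Proposition \ref{cluster}(ii). So (\ref{moments})
and $r_n\ge s^{1/2}$ give
$$
V/x^2\le C_\theta(s^{2/5}/r_n+s^{-1/5})\le C_\theta s^{-1/10}.
$$
Take the geometric mean of the two bounds for the second family, with weights
$1/8$ and $7/8$. We find that, for both families,
$$
V/x^2\le C_\theta s^{-1/20}\delta_n^{1/32}.
$$

Now choose $\ell=cx/100$, with $c$ from Lemma \ref{expo}. Since
$\ell\ge c\theta r_n/100$, (\ref{tau}) shows that this is admissible and that
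eventually $\max_{k\le n}\tau_k\le\ell$. The bound of the lemma is at most
$$
C(V/x^2)^{100}+Cn^{-10}\le C_\theta s^{-5}\delta_n+Cn^{-10}.
$$
Its sum over $I$ and $s$ is at most $C_\theta(\delta_n+n^{-8})$, which is
summable along powers of two by (\ref{tau}). Let $\theta\to0$. The argument near
$1$ is identical.

(e) Now $\tau$ has all moments. Use the grid of mesh $1/n$, with
$\ell=n^{\theta/4}$ and $x=n^{\theta/2}(1+n|I|)^{1/2}$. Since
$\xi_1^2\le\ell\xi_1+\tau^21_{\{\tau>\ell\}}$, we may take $V=C_\theta\ell(1+n|I|)$.
Eventually $\max_{k\le n}\tau_k\le\ell$, and the bound is
$C\exp(-c_\theta n^{\theta/4})+Cn^{-10}$.
\end{proof}

Away from the endpoints, the increments obey exactly the law which Stute
\cite{Stute} found for independent samples. Wu \cite[Section 4]{Wu06} asked
whether such a limit exists under dependence. We need it only at the scale
$\lambda_n$.

\begin{prop}\label{sharp}
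Let $0<y_1<y_2<1$ and $a>0$. Almost surely,
$$
\lim_{n\to\infty}r_n^{-1}\sup\{|\Delta_n(I)|:\ I\subset[y_1,y_2],\
|I|\le a\lambda_n\}=\sqrt a ,
$$
and the same holds with $|I|=a\lambda_n$ in place of $|I|\le a\lambda_n$.
\end{prop}

\begin{proof}
Fix $\theta\in(0,1)$.

{\it Upper bound.} Let $n=n_k=\lceil(1+\theta)^k\rceil$ and $n_{k-1}<m\le n$, so
that $\lambda_m\le(1+\theta)\lambda_n$ for large $k$. Shrink $I$ to an interval
with endpoints on the grid of mesh $\lambda_n/\log n$. By Proposition
\ref{incr}(b), this changes $\Delta_m(I)$ by $o(r_n)$. There are
$O(n^{1/2}\log^2n)$ grid intervals in $[y_1,y_2]$ of length at most
$(1+\theta)a\lambda_n$.

By Proposition \ref{incr}(c), we may replace $\Delta_m(I)$ by the martingale
$\Delta_m(I)-\tilde\Delta_m(I)$. Its predictable variation at time $n$ is at most
$n|I|+\tilde\Delta_n(I)$, which is eventually below $V=(1+\theta)^2an\lambda_n$
for all these $I$. With $\ell=1$ and $x=(1+\theta)^2\sqrt a\,r_n$, the right side
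of (\ref{freedman}) is $n^{-(1+\theta)^2/2+o(1)}$. The sum over $I$ and $k$ is
finite. Let $\theta\to0$.

{\it Lower bound.} We use Meyer's theorem; see \cite{BN}. Suppose that finitely
many counting processes ${\cal N}_j$ have no common jumps and have, in a common
filtration, continuous compensators $\Lambda_j$ which tend to infinity. Then
${\cal N}_j={\cal P}_j\circ\Lambda_j$, where the ${\cal P}_j$ are independent
Poisson processes of rate one.

For each $n$, choose $\lfloor(y_2-y_1)/(a\lambda_n)\rfloor$ disjoint intervals
$I_j\subset[y_1,y_2]$ of length $a\lambda_n$. Let $e_1,e_2,\dots$ be independent
standard exponential variables, independent of the GARCH sequence. Reveal
$\varepsilon_i$ at time $S_i=e_1+\dots+e_i$. The process
${\cal N}_j(t)=\#\{i:S_i\le t,\,U_i\in I_j\}$ has intensity $p_i(I_j)$ on
$(S_{i-1},S_i]$, and its compensator tends to infinity by the ergodic theorem.
Hence
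$$
\Delta_n(I_j)+an\lambda_n={\cal P}_j\Big(\sum_{i\le n}e_ip_i(I_j)\Big)
$$
with independent Poisson processes ${\cal P}_j$, which depend on $n$.

By Propositions \ref{incr}(c) and \ref{cluster}(iii), almost surely and uniformly
in $j$,
$$
\sum_{i\le n}p_i(I_j)=an\lambda_n+o(r_n),\qquad
\sum_{i\le n}p_i(I_j)^2\le B(I_j)\sum_{i\le n}p_i(I_j)=o(n\lambda_n).
$$
We have $\E\exp(-t(e_1-1))\le\exp(t^2/2)$ for $t\ge0$. So, given the GARCH
sequence, the probability that $\sum_i(e_i-1)p_i(I_j)<-\theta r_n$ is at most
$\exp(-\theta^2r_n^2/(2\sum_ip_i(I_j)^2))=O(n^{-3})$. Almost surely, therefore,
for large $n$ and all $j$,
$$
\sum_{i\le n}e_ip_i(I_j)\ge t_n:=an\lambda_n-2\theta r_n .
$$
By Cram\'er's theorem on moderate deviations,
$$
P\big({\cal P}_j(t_n)\ge t_n+(1-\theta)\sqrt a\,r_n\big)
=n^{-(1-\theta)^2/2+o(1)}.
$$
These are $n^{1/2+o(1)}$ independent events, so the probability that none of them
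occurs is summable in $n$. Thus eventually
$\max_j\Delta_n(I_j)\ge((1-\theta)\sqrt a-2\theta)r_n$. Let $\theta\to0$.
\end{proof}

\subsection{Conclusion of the proof of Theorem \ref{main}(i)}
\label{s.conclusion}

Put $v_n(y)=(E_n(y)-y)/\lambda_n=(\log\log n)^{-1/2}\alpha_n(y)$. Proposition
\ref{incr}(a) says that these functions are almost surely asymptotically
equicontinuous on $[0,1]$.

\begin{lem}\label{lil}
The series $\Gamma$ converges absolutely, $0<\sup\Gamma<\infty$, and
$\limsup_n\|v_n\|_J=(2\sup_J\Gamma)^{1/2}$ almost surely.
\end{lem}

\begin{proof}
Let $T_0$ be the first time $i\ge0$ with $\bY_i\in\calK$. By (\ref{kac}),
$P(T_0>k)\le\E(\tau-k)_+\le Ck^{-5/2}$. Cut the innovations after $T_0$ into
cycles, and let $T_m$ be the end of the $m$th one. Let $U_k'$ be computed from
the same innovations and the initial state $\bO$. By monotonicity, this second
chain is also in $\calK$ at time $T_0$.

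Fix $j\ge1$. Given the innovations after $T_m$, the indicator of
$\{U_{T_m+j}\le y\}$ is a monotone function of $\bY_{T_m}$. By Lemma
\ref{cycles}(ii), it differs from its primed version with probability at most
$\omega^m$. Taking $m=\lceil\log^2k\rceil$ and using $\E\tau^{7/2}<\infty$, we get
$$
P(1_{\{U_k\le y\}}\ne1_{\{U'_k\le y\}})\le P(T_m\ge k)+k\omega^m\le Ck^{-5/2}.
$$
Since $U_k'$ is independent of $\calF_0$, the $L^2$ norm of
$P(U_k\le y\,|\,\calF_0)-y$ is at most $Ck^{-5/4}$, which is summable.

Hence $\Gamma$ converges absolutely and is bounded. Moreover, by Gordin's
decomposition \cite{Gordin}, $1_{\{U_k\le y\}}-y$ is the sum of a stationary
ergodic martingale difference of variance $\Gamma(y)$ and an $L^2$ coboundary.
The partial sums of the coboundary are $o(n^{1/2})$ almost surely. By Stout
\cite{Stout}, the Hartman--Wintner law holds for square integrable stationary
ergodic martingale differences. So $\limsup_n|v_n(y)|=(2\Gamma(y))^{1/2}$ almost
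surely for each $y$, and asymptotic equicontinuity gives the uniform statement.

It remains to see that $\Gamma$ is not identically zero. If $0<H(0)<1$, the
indicators at $y=F(0)$ equal $1_{\{\varepsilon_k\le0\}}$, so
$\Gamma(y)=y(1-y)$ there. Otherwise $\varepsilon$ has constant sign. The $|X_k|$
are nondecreasing functions of the independent variables $|\varepsilon_j|$, and
so they are associated, as observed in \cite{Kulik06}. Then
$\Gamma(y)\ge y(1-y)$ for all $y$.
\end{proof}

Fix a sample point at which Proposition \ref{incr}, Lemma \ref{lil} (for $J$ and
for $(0,1)$) and Proposition \ref{sharp} (for all rational $a,y_1,y_2$) hold. Let
$I_{n,y}$ be the interval with endpoints $y$ and $G_n(y)$. As there are no ties,
$|E_n(G_n(y))-y|\le1/n$. Therefore, uniformly in $y$,
\begin{gather}
n^{1/2}|R_n(y)|=|\Delta_n(I_{n,y})|+O(1),\label{RD}\\
y-G_n(y)=\lambda_nv_n(G_n(y))+O(1/n)=\lambda_n(v_n(y)+o(1)).\label{length}
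\end{gather}
The last equality uses boundedness and asymptotic equicontinuity of $v_n$. By
(\ref{RD}), relation (\ref{law1}) is equivalent to
\begin{equation}\label{goal}
r_n^{-1}\sup_{y\in J}|\Delta_n(I_{n,y})|-\|v_n\|_J^{1/2}\to0 .
\end{equation}
It suffices to prove this along subsequences on which $\|v_n\|_J$ converges, say
to $a$. Fix $\theta>0$.

{\it Upper bound.} We treat $y\le1/2$, the other half being symmetric. First let
$y\le n^{-1/4}$. Put $s=\max(4,y/u_n)$ and $t=s^{2/5}u_n$, so that
$s\le n^{1/2}$ and $t\le su_n/2$. By (\ref{d1}), for large $n$ and all such $y$,
we have $E_n(y-t)<y<E_n(y+t)$. Hence $|I_{n,y}|\le t$. Now (\ref{d1}) if $s=4$,
and (\ref{d2}) if $s>4$, give $\Delta_n(I_{n,y})=o(r_n)$ uniformly.

Next let $n^{-1/4}<y\le w$. If $w$ is small, Proposition \ref{incr}(a) and
(\ref{length}) give $|I_{n,y}|\le\theta\lambda_n$ for large $n$. So
$|\Delta_n(I_{n,y})|\le C\sqrt\theta\,r_n$, by Proposition \ref{incr}(b).

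Finally let $y\in J$ and $w<y\le1/2$. Eventually $I_{n,y}\subset[w/2,3/4]$ and
$|I_{n,y}|\le(a+\theta)\lambda_n$, so Proposition \ref{sharp} applies. Letting
$\theta\to0$, we see that the upper limit of the first term in (\ref{goal}) is at
most $\sqrt a$.

{\it Lower bound.} Let $a>0$. Along a further subsequence there are convergent
points $y_n\in J$ such that $v_n(y_n)$ tends to $a$ or to $-a$. Suppose that the
limit is $a$, and take a rational $a'>0$ with $|a'-a|<\theta$. By
(\ref{length}) and asymptotic equicontinuity, there is an interval
$[y',y'']\subset J$ with rational endpoints $y'<y''$ on which eventually
$$
|y-G_n(y)-a'\lambda_n|\le3\theta\lambda_n .
$$
Proposition \ref{sharp} provides $I=(y-a'\lambda_n,y]\subset[y',y'']$ with
$|\Delta_n(I)|\ge(\sqrt{a'}-o(1))r_n$. The intervals $I$ and $I_{n,y}$ differ by
an interval of length at most $3\theta\lambda_n$, if $\theta$ is small. Using
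Proposition \ref{sharp} again, we get
$$
|\Delta_n(I_{n,y})|\ge(\sqrt{a'}-\sqrt{3\theta}-o(1))r_n .
$$
If the limit is $-a$, take for $y$ the left endpoint of $I$ instead. Letting
$\theta\to0$ proves (\ref{goal}). Relation (\ref{law2}) follows from
(\ref{law1}) and Lemma \ref{lil}. \qed

\subsection{Proof of Theorem \ref{main}(ii)}

The proof uses only that $r_n$ is increasing and regularly varying with index in
$(0,1)$, and that $\sum_nP(L>r_n)=\infty$. This holds for our $r_n$ if (M) fails,
and for $r_n=n^{1/s}$ if $\E L^s=\infty$. We show that
$\limsup_nn^{1/2}\|R_n\|/r_n=\infty$. By symmetry we may assume that
$p_+=P(\varepsilon>0)>0$.

We begin with a deterministic inequality. Put
$z_n=n^{-1/2}\|R_n\|=\sup_y|E_n(y)+G_n(y)-2y|$. Letting $y\uparrow1$ gives
$1-U_{n:n}\le z_n$. Since $G_{4n}\le1$, we also have
$1-E_{4n}(y)\le2(1-y)+z_{4n}$. Taking $y=U_{n:n}$, and recalling that there are
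no ties, we obtain
\begin{equation}\label{record}
\#\{i\le4n:\ X_i>X_{n:n}\}\le4n(2z_n+z_{4n}).
\end{equation}

Let $M_n=\max_{i\le n}\log X_i^2$ and fix $A>0$. By regular variation,
$\sum_nP(L>A'r_n)=\infty$ for every $A'$. Since $|X_n|\ge|\varepsilon_n|$, the
Borel--Cantelli lemma gives $\limsup_nM_n/r_n=\infty$ almost surely. Hence the
event
$$
{\cal A}_n=\{M_{2n}>M_n+Ar_n\}
$$
occurs for infinitely many powers of two $n$. Otherwise, summing over powers of
two would give $M_n=O(r_n)$.

On ${\cal A}_n$, let $T$ be the first $i\in(n,2n]$ with $\log X_i^2>M_n+Ar_n$.
Fix $l$ with $a_l>0$, and put $m_*=1+\E|\log(a_l\varepsilon^2)|<\infty$ and
$k_n=\lfloor Ar_n/m_*\rfloor$. Let ${\cal A}_n'$ be the part of ${\cal A}_n$ on
which
$$
\sum_{j=1}^{k_n}|\log(a_l\varepsilon^2_{T+jl})|\le Ar_n,\qquad
\#\{j\le k_n:\ \varepsilon_{T+jl}>0\}\ge p_+k_n/2 .
$$
For large $n$ we have ${\cal A}_n'\in\calF_{4n}$. The innovations after $T$ are
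independent of $\calF_T$, so the law of large numbers gives
$P({\cal A}'_n\,|\,\calF_n)\ge\frac12P({\cal A}_n\,|\,\calF_n)$ for large $n$.
Apply L\'evy's conditional Borel--Cantelli lemma to both sequences of events,
separately along $n=4^j$ and $n=2\cdot4^j$. It follows that ${\cal A}'_n$ occurs
infinitely often, almost surely.

By (\ref{garch}), $X_{i+l}^2\ge a_l\varepsilon_{i+l}^2X_i^2$. So on
${\cal A}_n'$ we have $\log X^2_{T+jl}>M_n$ for all $j\le k_n$, and the left side
of (\ref{record}) is at least $p_+k_n/2$. Therefore
$\limsup_nnz_n/r_n\ge cA$ almost surely, with $c$ independent of $A$. Let
$A\to\infty$. \qed

\subsection{Proofs of Theorem \ref{general} and Corollary \ref{examples}}

Put $\varphi=f\circ Q$, so that $Q'=1/\varphi$. By (K1),
\begin{equation}\label{logder}
|(\log\varphi)'(y)|\le\kappa_0/(y(1-y)).
\end{equation}
Integrating twice gives $|Q(y)|\le C(y(1-y))^{-\kappa_0}$. So $X_0$, and hence
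$\varepsilon$, has a finite moment of some positive order. In particular $L$ has
all moments, (M) holds, and Proposition \ref{incr}(e) applies.

Since $Q_n=Q\circ G_n$,
$$
n^{-1/2}\big(f(Q(y))q_n(y)-\gamma_n(y)\big)
=\int_{G_n(y)}^y\Big(\frac{\varphi(y)}{\varphi(v)}-1\Big)dv .
$$
By symmetry let $y\le1/2$. Fix a small $\theta>0$ and put $y_n=n^{-1+3\theta}$.
The following bounds hold almost surely for large $n$, uniformly in $y$.

If $y\ge y_n$, put $t=n^\theta(y/n)^{1/2}\le n^{-\theta/2}y$. Proposition
\ref{incr}(e) gives $E_n(y-t)<y<E_n(y+t)$, so that $|G_n(y)-y|\le t$. By
(\ref{logder}), the integral is $O(t^2/y)=O(n^{-1+2\theta})$.

If $y<y_n$, then $n^{-1-\theta}\le U_{1:n}\le G_n(y)\le G_n(y_n)\le2y_n$. The
first inequality holds because $\sum_iP(U_i<i^{-1-\theta})<\infty$. In the range
of integration, $\varphi(y)/\varphi(v)$ is at most $C$ if $v\ge y$, by (K2). It
is at most $Cn^{4\theta\kappa_0}$ if $v<y$, by (\ref{logder}). So the integral is
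$O(n^{-1+(3+4\kappa_0)\theta})$. As $\theta$ is arbitrary, Theorem \ref{general}
follows from Theorem \ref{main}(i). \qed

\medskip
In Corollary \ref{examples}, $h$ is bounded, so (H) holds. The functions
$f(x)=\E\sigma_0^{-1}h(x/\sigma_0)>0$ and $f'(x)=\E\sigma_0^{-2}h'(x/\sigma_0)$
are continuous. For $|x|\ge1$, since $s>\kappa$,
$$
|x|f(x)+x^2|f'(x)|+P(|X_0|>|x|)\le C\,\E\min\{1,(\sigma_0/|x|)^s\}
\le C|x|^{-\kappa}.
$$
If $A$ is a large constant, then $P(|x|<\sigma_0\le A|x|)\ge c|x|^{-\kappa}$ for
large $|x|$. As $h$ is bounded away from zero on $[-1,1]$, this gives
$|x|f(x)\ge c|x|^{-\kappa}$. Hence $F(1-F)|f'|/f^2$ is bounded, which is (K1).
Also $f(x)\asymp(1+|x|)^{-1-\kappa}$ on $\mathbb R$, which implies (K2). \qed

\end{document}
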